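# On the Hardness of Computing the Probability of Partial Decoding in Sparse Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Random Linear Network Coding (RLNC), the probability of decoding at least $x$ of $n$ source packets from $m$ coded packets has a short exact formula. In Sparse Network Coding (SNC), where each coefficient is independently nonzero with probability $p$, the known efficient formulas are approximations. We show that, unless $\mathrm{EXP}=\mathrm{NEXP}$, no polynomial-time formula is exact for all $m$, $n$ and $p$. Over every fixed finite field, with $m$, $n$ and a rational $p$ given in unary, the probability is $\#\mathrm P_1$-complete for each fixed $x\ge1$. So are the expected number of decoded packets and the probability of decoding the whole generation. If the density is tuned from packet to packet and the schedule is part of the input, these quantities are $\#\mathrm P$-complete. Both results hold when every coded packet has between two and four nonzero coefficients on average. It follows that counting matrices over a fixed finite field by rank and number of nonzero entries is $\#\mathrm P_1$-complete.

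## I. Introduction

A receiver of sparse coded packets can often recover part of a generation well before it can recover all of it. The number $X$ of recovered packets governs both the delay of a legitimate receiver and the leakage to an eavesdropper. For RLNC, Claridge and Chatzigeorgiou [2] found the exact distribution of $X$ by inclusion and exclusion.

Sehat and Pahlavani [1] carried this method over to SNC. They obtained nested sums that approximate $P(X\ge x)$, with a reported average deviation of 6%. They then used the resulting estimate of $E(X)$ to tune the density of each packet. It is natural to ask whether a more careful count would remove the error.

We prove that it would not, under a standard complexity assumption. The difficulty is that an untuned instance consists of three numbers. It contains no graph or code in which to embed a hard problem, so that problem has to be found inside the average over all matrices.

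Our results hold over every fixed finite field, with the densities as part of the input.

1. For untuned SNC, the expectation of every nonconstant, efficiently computable integer function of $X$ is $\#\mathrm P_1$-complete, even for $m<n$. So is the probability of full decoding (Theorem 1). The class $\#\mathrm P_1$ is the analogue of $\#\mathrm P$ for unary inputs.
2. Unless $\mathrm{EXP}=\mathrm{NEXP}$, these quantities cannot be approximated within $\delta$ in time polynomial in the input and $\log(1/\delta)$ (Corollary 1).
3. Counting matrices by rank and weight, a problem posed in [7], is $\#\mathrm P_1$-complete (Corollary 2).
4. For tuned SNC, the same quantities are $\#\mathrm P$-complete (Theorem 2). They include $E(X)$, the objective of the tuning scheme in [1].

Section II reviews earlier work and Section III defines the problems. Section IV treats a single density and Section V treats tuning. Section VI compares the lower bounds with what can be computed, and Section VII concludes.

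## II. Related Work

Finite-length analyses of SNC use Markov chains [3], the Stein–Chen method [4] or reduced echelon forms [5]. All of them give approximations, and the authors of [5] note that an exact expression is unknown even for the full-rank probability. The limiting normalized rank of sparse random matrices is known [6], but it does not give finite-length probabilities. For LT codes under *peeling*, the exact decoding probability can be computed by dynamic programming [9]. Our results concern Gaussian elimination.

Migler, Morrison and Ogle [7] asked for the number of $m\times n$ matrices of given rank and weight. They found the mean weight for every rank and the whole distribution for rank one. Sanna [8] proved a central limit theorem for fixed rank.

Hardness results for the weights of a linear code [10] take the code as input, so they do not apply to ensemble averages. Valiant [11] introduced $\#\mathrm P_1$. The closest precedent for Theorem 1 is the result of Beame, Van den Broeck, Gribkoff and Suciu [13] that counting the models of a specially constructed first-order sentence is $\#\mathrm P_1$-complete. Our last step, which encodes a Turing machine in a coloured graph, is in the spirit of their proof. A recent preprint [14] shows that counting 0–1 matrices with unary margins is $\#\mathrm P$-complete; no rank condition is involved there. We know of no earlier hardness result for the decoding probabilities of SNC.

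We also borrow reduction by interpolation from [11], the character sums behind the MacWilliams and Pless identities [15], and the device of dummy items from Garey and Johnson [16].

## III. Problem Statement

Fix a prime power $q$ and let $\mathbb F=GF(q)$. The coefficients of $m$ coded packets, formed from $n$ source packets, make up an $m\times n$ matrix $M$ with independent entries:

$$
P(M_{ij}=v)=\begin{cases}1-p_i,&v=0,\\ p_i/(q-1),&v\ne0.\end{cases}\tag{1}
$$

The *density* $p_i$ satisfies $0<p_i\le1-1/q$. The system is *untuned* if all densities are equal. Model (1) is the one that [1] defines and simulates. The formulas of [1] are derived through a proxy with prescribed row weights, which we consider in Section V.

Source packet $j$ is decoded when the unit vector $e_j$ lies in the row space of $M$. Let $X$ be the number of decoded packets. A *statistic* is a fixed nonconstant function $\varphi:\{0,1,\dots\}\to\mathbb Z$ that is computable in time polynomial in its argument. We study two problems.

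- $\mathrm{Partial}(\varphi)$: given $m<n$ and the densities, compute $E\,\varphi(X)$.
- $\mathrm{Full}$: given $m$, $n$ and the densities, compute $P(X=n)$.

The first includes $E(X)$, and also $P(X\ge x)$ and $P(X=x)$ for each fixed $x\ge1$. All input integers, including the numerators and denominators of the densities, are written in unary.

A function is in $\#\mathrm P$ if it counts the accepting paths of a nondeterministic polynomial-time machine. It is in $\#\mathrm P_1$ if, in addition, the inputs have the form $1^\nu$. A problem is *hard* for one of these classes if every function in the class has a polynomial-time Turing reduction to it. It is *complete* if it also reduces to a function in the class.

Call an instance *sparse* if $n\ge8$ and all densities lie in $[2/n,4/n]$. An oracle for sparse instances answers every instance with $n\ge8$. Indeed, along the line

$$s\mapsto\big(3(1-s)/n+sp_i\big)_{i\le m}$$

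the answer is a polynomial of degree at most $mn$. The points $s=l/(mn^2)$ with $0\le l\le mn$ are sparse, and interpolation gives the value at $s=1$. An untuned instance needs only untuned queries.

## IV. Probability Analysis

The analysis has three parts. We first extract from the decoding probabilities the number of linear codes with prescribed numbers of low-weight words. We then use these counts to count coloured point sets. Finally, we make the point sets encode computations.

Two standard tools are needed [17]. Gaussian binomial coefficients are written $\binom dr_q$, and $\psi$ is a nontrivial additive character of $\mathbb F$.

**Möbius inversion.** For subspaces $K\subseteq D$ whose dimensions differ by $r$, let $\mu(K,D)=(-1)^rq^{\binom r2}$. If $b(D)=\sum_{K\subseteq D}\mu(K,D)h(K)$ for all $D$, then $h(K)=\sum_{D\subseteq K}b(D)$ for all $K$, and conversely.

**The $q$-binomial theorem.**

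$$
\prod_{i=0}^{d-1}(z-q^i)=\sum_{r=0}^d(-1)^rq^{\binom r2}\binom dr_qz^{d-r}.\tag{2}
$$

### A. The error-free channel

The columns of $M$ are independent and identically distributed, even under tuning. For a subspace $D\subseteq\mathbb F^m$, let $\pi(D)$ be the probability that a column is orthogonal to $D$. Put $\theta_i=1-qp_i/(q-1)$. Since $E\,\psi(\lambda M_{ij})=\theta_i$ for $\lambda\ne0$, orthogonality of characters gives

$$
\pi(D)=q^{-\dim D}\sum_{y\in D}\ \prod_{i:\,y_i\ne0}\theta_i.\tag{3}
$$

**Lemma 1.** There are polynomials $b_j(D)$ in $\theta_1,\dots,\theta_m$, independent of $n$, such that

$$
P(\operatorname{rank}M=m)=\sum_Db_0(D)\,\pi(D)^n,
$$

$$
E\binom Xj=\binom nj\sum_Db_j(D)\,\pi(D)^{n-j}\qquad(1\le j\le n).
$$

The constant term $b_j^0(d)$ of $b_j(D)$ depends only on $j$ and $d=\dim D$. It is computable in polynomial time, and it is nonzero when $d\ge j$.

*Proof.* The left kernel of $M$ contains $D$ with probability $\pi(D)^n$. Möbius inversion gives the first identity, with $b_0(D)=\mu(0,D)\neq0$.

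Let $j\ge1$, and let $K$ be the orthogonal complement of the last $n-j$ columns. Packets $1,\dots,j$ are all decoded exactly when the first $j$ columns are independent modulo the span of the others. Equivalently, they induce independent functionals on $K$. Let $h_j(K)$ be the probability of this event for fixed $K$, and set $b_j(D)=\sum_{K\subseteq D}\mu(K,D)h_j(K)$. Then

$$E\,h_j(K)=\sum_Db_j(D)\,P(D\subseteq K),$$

which gives the second identity.

At $\theta=0$ the columns are uniform, so $h_j(K)=\prod_{i=0}^{j-1}(1-q^{i-\dim K})$. Expand this product by (2), and apply (2) again to the sum over $K$. For $d\ge1$ we obtain

$$
b_j^0(d)=\sum_{l=1}^j(-1)^lq^{\binom l2-ld}\binom jl_q\ \prod_{i=0}^{d-1}(1-q^{i+l}).
$$

If $d\ge j$, the exponent $\binom l2-ld$ strictly decreases for $1\le l\le j$. Hence $q^{jd-\binom j2}b_j^0(d)$ is an integer congruent to $(-1)^j$ modulo $q$, and it is nonzero. ∎

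For positive integers $\beta_1,\dots,\beta_m$, define

$$
A_j(D)=\sum_{y\in D,\ \mathrm{wt}(y)=j}\ \ \prod_{i:\,y_i\ne0}\beta_i,
$$

where $\mathrm{wt}$ is the Hamming weight. If every $\beta_i$ is 1, this is the number of words of weight $j$ in $D$.

For $\mathrm{Partial}(\varphi)$, let $x$ be the least integer with $\varphi(x)\ne\varphi(0)$. For $\mathrm{Full}$, let $x=0$.

**Lemma 2.** Fix $J$ and an oracle for either problem. Let $k$, $m\ge\max(8,k+x)$ and $\beta_1,\dots,\beta_m$ be given in unary, together with integers $a_1,\dots,a_J$. In polynomial time we can count the $k\times m$ matrices $H$ over $\mathbb F$ with

$$A_j(\ker H)=a_j\qquad(1\le j\le J).$$

If every $\beta_i$ is 1, only untuned queries are used.

*Proof.* A subspace of dimension $d\ge m-k$ is the kernel of $\prod_{i=0}^{m-d-1}(q^k-q^i)$ matrices. So it suffices to count, for each $d\ge x$, the subspaces $D$ with $\dim D=d$ and $A_j(D)=a_j$ for all $j\le J$. Let $\chi(D)$ be the indicator of these conditions.

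*The available data.* Set $\theta_i=\beta_it$. By (3),

$$
\pi(D)=q^{-\dim D}\big(1+A_1(D)t+A_2(D)t^2+\cdots\big).
$$

For $\mathrm{Partial}(\varphi)$, let $Q_n=E\,\varphi(X)-\varphi(0)$. Since $X\le m$, Newton's expansion reads $\varphi(X)-\varphi(0)=\sum_{j=x}^m\varphi_j\binom Xj$, with $\varphi_x\ne0$.

For $\mathrm{Full}$, let $Q_n=P(\operatorname{rank}M=m)$, with $\varphi_0=1$ and $\varphi_j=0$ for $j>0$. In the untuned case, $Q_n$ is the full decoding probability of the transposed system. In the tuned case, appending $n-m$ uniform rows gives full decoding probability $Q_n\prod_{i=1}^{n-m}(1-q^{-i})$.

In each case, for $n>m$, interpolation in $t$ gives us the polynomial

$$
Q_n(t)=\sum_D\sum_{j=x}^m\varphi_j\,b_j(D)\binom nj\pi(D)^{n-j}.\tag{4}
$$

*A filter.* Write $O(t^r)$ for a Laurent polynomial with no term of degree below $r$. Put $B=(qm\max_i\beta_i)^J$. Every $A_j(D)$ with $j\le J$ lies in $\{0,\dots,B\}$, and we may assume the same of $a_j$.

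Let $\ell_0$ be the Lagrange polynomial that equals 1 at $q^{-d}$ and vanishes at $0$ and at every other $q^{-d'}$ with $0\le d'\le m$. For $1\le j\le J$, let $\ell_j$ have degree $B$, equal 1 at $a_j$, and vanish on the rest of $\{0,\dots,B\}$. For an indeterminate $y$, define

$$
y_0=y,\qquad y_j=t^{-j}\Big(q^dy-1-\sum_{i=1}^{j-1}a_it^i\Big),\qquad G(y)=\prod_{j=0}^J\ell_j(y_j)^{\Lambda^{J-j}},
$$

where $\Lambda=JB+1$. We claim that, for every $D$ and every rational $s$,

$$
G\big(\pi(D)+st^{J+1}\big)=\chi(D)+O(t).\tag{5}
$$

Regard the dimension condition as condition 0. If all conditions hold, each $\ell_j(y_j)$ is $1+O(t)$. Suppose that condition $j$ is the first to fail. Then $\ell_i(y_i)$ is $1+O(t)$ for $i<j$, is $O(t)$ for $i=j$, and is $O(t^{-JB})$ for $i>j$. The order of the product is at least

$$\Lambda^{J-j}-JB\sum_{i>j}\Lambda^{J-i}=1,$$

which proves (5).

*Removing the derivatives.* Put $\kappa=m(J+1)+1$ and $\widetilde G=1-(1-G^\kappa)^\kappa$. By (5),

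$$\widetilde G\big(\pi(D)+st^{J+1}\big)=\chi(D)+O(t^\kappa)$$

for all rational $s$, and therefore coefficientwise in $s$. Let a superscript $[j]$ denote the $j$th derivative in $y$, divided by $j!$. Taylor's formula gives

$$\widetilde G(\pi(D))=\chi(D)+O(t),\qquad \widetilde G^{[j]}(\pi(D))=O(t)\quad(1\le j\le m).$$

Let $\Phi=y^x\widetilde G=\sum_n\Phi_n(t)y^n$. Since $y$ divides $G$ and $G^\kappa$ divides $\widetilde G$, only exponents $n>m$ occur. By (4) and Leibniz's rule,

$$
\sum_n\Phi_nQ_n=\sum_D\sum_{j=x}^m\varphi_j\,b_j(D)\,\Phi^{[j]}(\pi(D))=\varphi_x\,b_x^0(d)\sum_D\chi(D)+O(t).
$$

The factor $\varphi_xb_x^0(d)$ is known and nonzero, so the constant term gives the count. Because $J$ is fixed, all degrees and coefficient lengths are polynomially bounded. ∎

A *point* of $\mathbb F^k$ is a one-dimensional subspace. For sets of points $S_1,\dots,S_j$, let $N(S_1,\dots,S_j)$ be the number of solutions of

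$$y_1+\dots+y_j=0$$

in which each $y_i$ is a nonzero vector on a point of $S_i$.

**Lemma 3.** Fix $c$ and an untuned oracle for either problem. In time polynomial in $q^k$, we can count the $c$-tuples $(S_1,\dots,S_c)$ of sets of points of $\mathbb F^k$ that have prescribed sizes and prescribed values of all $N(S_{i_1},\dots,S_{i_j})$ with $j\le6$. Indices may repeat.

*Proof.* See Appendix A. ∎

There are only polynomially many possible prescriptions. We may therefore impose any polynomial-time condition on these numbers.

Now fix finite sets of vertex colours and edge colours. A *rule* forbids one of two patterns:

- an edge of a given colour between vertices of given colours;
- a triangle with three given edge colours that are not all equal.

**Lemma 4.** Fix a list of rules and an untuned oracle for either problem. In time polynomial in $L$, we can count the colourings of the labelled complete graph $K_L$ that obey the rules and use each colour a prescribed number of times.

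*Proof.* Take the least $k$ with $q^k>(qL)^5$. Call a set $V$ of $L$ points of $\mathbb F^k$ *good* if any six or fewer of its points are linearly independent. A greedy choice shows that good sets exist.

The number $N(V,\dots,V)$ includes the trivial solutions, in which the vectors on each point already sum to zero. With $j$ arguments, the number of trivial solutions depends only on $q$, $L$ and $j$. The set $V$ is good exactly when there are no other solutions for $j\le6$. Thus Lemma 3 can impose goodness, and it also counts the good sets.

Let $V$ be good. The *edge* between two of its points consists of the $q-1$ other points in their span. Edges are disjoint from $V$ and from each other. Introduce a set $V_\alpha$ for each vertex colour and a set $E_\gamma$ for each edge colour, and impose the following conditions.

1. The $V_\alpha$ partition $V$. The $E_\gamma$ are disjoint from $V$ and from each other, and their sizes sum to $(q-1)\binom L2$. These conditions are expressible because $N(S,S')=(q-1)|S\cap S'|$.
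2. $N(V,V,E_\gamma)=2(q-1)|E_\gamma|$ for every $\gamma$. A nonzero vector off $V$ contributes two solutions if it lies on an edge, and none otherwise. So the $E_\gamma$ partition the union of the edges.
3. $N(V,E_\gamma,E_{\gamma'})=0$ for $\gamma\ne\gamma'$. By independence, the last two vectors of a solution lie on the same edge. Conversely, two distinct points of one edge give a solution. So this says that each edge has a single colour.

For each good $V$, these families correspond bijectively to the colourings of the complete graph on $V$.

A rule of the first kind is the condition $N(V_\alpha,V_{\alpha'},E_\gamma)=0$. A rule of the second kind is $N(E_\gamma,E_{\gamma'},E_{\gamma''})=0$. To see this, note that in a solution every endpoint must belong to at least two of the three edges. The edges then coincide or form a triangle, and they cannot coincide because the colours are not all equal. Conversely, a triangle with vertices spanned by $u,v,w$ gives the solution $(u-v)+(v-w)+(w-u)=0$.

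Count the families by Lemma 3 and divide by the number of good sets. ∎

**Theorem 1.** For every fixed prime power $q$ and statistic $\varphi$, the untuned problems $\mathrm{Partial}(\varphi)$ and $\mathrm{Full}$, with input $(m,n,p)$, are $\#\mathrm P_1$-complete. This remains true for sparse instances.

*Proof.* The number of $m\times n$ matrices with a given weight and a given value of $X$ is a $\#\mathrm P_1$ function, once its four arguments are paired into one integer. Both problems reduce to it.

*Tilings.* For hardness, let $F\in\#\mathrm P_1$. Take a one-tape machine for $F$ that never moves left of its first cell. Choose a polynomial $L=L(\nu)\ge\nu+2$ that exceeds its running time on $1^\nu$, and let halted configurations repeat.

The usual tableau construction gives a fixed tile set with horizontal and vertical compatibility relations. A tile records one tape cell before and after one step, together with the transition that involves the cell, if there is one.

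The boundary conditions can be expressed by counts. Give each tile an optional flag on each of its four sides, and make a flagged side compatible with no tile. Require each of the four flags to occur $L$ times. In an $L\times L$ tiling, the flagged sides are then exactly the boundary. Restrict the flagged tiles and their compatibilities so that the top row is an initial configuration on a unary input, no head crosses the left or right boundary, and the bottom row is accepting. A fifth count fixes the input length to be $\nu$. The number of $L\times L$ tilings with these five counts is $F(1^\nu)$.

*The grid.* Colour each vertex of $K_{2L}$ as a row or a column, together with a residue modulo 3. Require $L$ rows and $L$ columns.

An edge between a row and a column is a *cell*. It carries a tile and one of the signs $<$, $=$, $>$. An edge between two rows, or two columns, with different residues may be marked as a *link*, directed from residue $i$ to residue $i+1$.

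Every edge colour also records the colours of its two ends, which rules of the first kind enforce. The three edge colours of a triangle therefore determine the coloured triangle up to isomorphism. Impose the following conditions.

1. No vertex has two outgoing or two incoming links. There are $L-1$ row links and $L-1$ column links.
2. There are $L$ cells with sign $=$, and no two of them share a vertex.
3. If column $s$ links to $s'$ and cell $(r,s)$ has sign $=$ or $<$, then $(r,s')$ has sign $<$. If row $r$ links to $r'$ and $(r,s)$ has sign $=$ or $>$, then $(r',s)$ has sign $>$.
4. Tiles on cells that are adjacent along a link are compatible, and the five tile counts hold.

Each condition consists of colour counts and forbidden triangles. None of these triangles is monochromatic. In condition 1 the third edge joins equal residues, so it is not a link. The other triangles have exactly two cells.

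By condition 1, the rows form one directed path and possibly some cycles, and so do the columns. By condition 2, every vertex meets a cell with sign $=$. Following a cycle from that cell would contradict condition 3. Hence there are no cycles, and we may number the rows and columns along the two paths.

Suppose that the cells $(r,s)$ and $(r',s')$ have sign $=$, with $r<r'$ and $s>s'$. Then $(r',s)$ would have both signs $<$ and $>$. So the cells with sign $=$ form the diagonal, and all signs are determined. This assignment of signs satisfies condition 3.

A valid colouring thus consists of an ordering of the $2L$ vertices, two initial residues and a valid tiling. There are $9\,(2L)!\,F(1^\nu)$ of them, and Lemma 4 computes this number. By Section III, sparse queries suffice. ∎

**Corollary 1.** Suppose that either untuned problem can be solved within additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Then every $\#\mathrm P_1$ function is computable in polynomial time, and $\mathrm{EXP}=\mathrm{NEXP}$.

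*Proof.* If $p$ has denominator $v$, the answer is an integer multiple of $(v(q-1))^{-mn}$. Polynomially many bits therefore determine it, and Theorem 1 gives the first conclusion. It follows that every unary language in NP is in P. By [18], this is equivalent to $\mathrm E=\mathrm{NE}$, which gives $\mathrm{EXP}=\mathrm{NEXP}$ by padding. ∎

**Corollary 2.** For every fixed $q$, given $m$, $n$ and $s$ in unary, it is $\#\mathrm P_1$-complete to count the $m\times n$ matrices over $GF(q)$ that have rank $n$ and exactly $s$ nonzero entries.

*Proof.* Membership is immediate. Multiplying the counts by $(p/(q-1))^s(1-p)^{mn-s}$ and summing over $s$ solves $\mathrm{Full}$. ∎

### B. The erasure channel

**Corollary 3.** Theorem 1 also holds when each of $m$ transmitted packets is independently erased with a fixed rational probability $\varepsilon<1$.

*Proof.* Let $v_i$ be the error-free answer for $i$ coded packets. The answer for $m$ transmissions is

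$$\sum_{i=0}^m\binom mi(1-\varepsilon)^i\varepsilon^{m-i}v_i.$$

As $m$ varies, this is a triangular system with nonzero diagonal. Each problem therefore reduces to the other. ∎

## V. Tuning Schemes

A schedule of densities can encode a whole graph, which permits a stronger conclusion.

**Theorem 2.** For every fixed prime power $q$ and statistic $\varphi$, the tuned problems $\mathrm{Partial}(\varphi)$ and $\mathrm{Full}$, with input $(m,n,p_1,\dots,p_m)$, are $\#\mathrm P$-complete. This remains true for sparse instances.

*Proof.* After denominators are cleared, each $P(X=i)$ is a $\#\mathrm P$ function. This gives membership.

For hardness we count the perfect matchings of a bipartite graph, which is $\#\mathrm P$-complete [12]. We may assume that the sides have equal size and that no vertex is isolated. Adding disjoint edges preserves the number $W$ of perfect matchings. We may therefore assume that the number of edges is $r=(q^k-1)/(q-1)$, with $3r\ge\max(8,k+x)$. Number the vertices on each side from 1 to $\nu$.

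Create $m=3r$ items. Their sizes $\beta_i$ are six-digit numbers in base $r\nu+1$.

| Item | Number | Digits |
|---|---|---|
| edge $uv$ | 1 | $(1,0,0,\nu-u,\nu-v,0)$ |
| left vertex $u$, active | 1 | $(0,1,0,u,0,1)$ |
| left vertex $u$, idle | $\deg u-1$ | $(0,1,0,u,0,0)$ |
| right vertex $v$, active | 1 | $(0,0,1,0,v,0)$ |
| right vertex $v$, idle | $\deg v-1$ | $(0,0,1,0,v,1)$ |

Let $\sigma$ have digits $(1,1,1,\nu,\nu,1)$. The sizes are polynomially bounded, their sum is $r\sigma$, and no subset sum produces a carry.

A set of items has sum $\sigma$ exactly when it consists of an edge and one item for each of its ends, both active or both idle. In a partition into such sets, the edges with active items form a perfect matching. Hence the items can be placed in $r$ labelled bins, each of load $\sigma$, in

$$
W\,r!\prod_w(\deg w-1)!\tag{6}
$$

ways, where $w$ runs over all vertices.

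Take the bins to be the $r$ points of $\mathbb F^k$. A $k\times m$ matrix $H$ has $A_1(\ker H)=0$ exactly when it has no zero column. In that case, place item $i$ in the point spanned by column $i$. Words of weight two come from proportional columns, so

$$
A_2(\ker H)=\frac{q-1}2\Big(\sum_P\mathrm{load}(P)^2-\sum_i\beta_i^2\Big)\ge\frac{q-1}2\Big(r\sigma^2-\sum_i\beta_i^2\Big).
$$

Equality holds exactly when every load is $\sigma$. Lemma 2, with $J=2$, counts the matrices with $A_1=0$ that attain equality. Their number is $(q-1)^m$ times (6), which gives $W$. ∎

The method also reaches a tuned form of the *constrained* model of [1]. Here the rows are independent, and row $i$ is uniform among the vectors of weight $w_i$.

**Corollary 4.** For every fixed $q$, computing $P(X=n)$ in constrained SNC from $(n,w_1,\dots,w_m)$ is $\#\mathrm P_1$-hard.

*Proof.* See Appendix B. ∎

## VI. Results

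The table summarizes the complexity of exact evaluation over a fixed field.

| Model | Quantities | Complexity |
|---|---|---|
| RLNC | $P(X\ge x)$, $E(X)$, $P(X=n)$ | polynomial time [2] |
| Untuned SNC | the same | $\#\mathrm P_1$-complete |
| Tuned SNC | the same | $\#\mathrm P$-complete |
| Tuned constrained SNC | $P(X=n)$ | $\#\mathrm P_1$-hard |

Two natural strengthenings are unavailable. First, simulation estimates each probability within $\delta$, with high confidence, from $O(\delta^{-2})$ Gaussian eliminations. Randomized time polynomial in $1/\delta$ is therefore achievable, although Corollary 1 excludes deterministic time polynomial in $\log(1/\delta)$.

Second, the untuned problems are not NP-hard unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$. For each input length, the relevant polynomials in $p$ form an advice string of polynomial size.

## VII. Conclusion

The approximation of [1] cannot be refined into an exact polynomial-time formula for model (1) unless $\mathrm{EXP}=\mathrm{NEXP}$. For arbitrary tuning schedules, such a formula would compute every $\#\mathrm P$ function in polynomial time. Both statements already hold over $GF(2)$, for the probability of decoding at least one packet.

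The reductions use polynomials of very high degree, so they say nothing about the cost at $n=32$ or $n=64$. They also vary the density. We leave open the complexity for one fixed $p<1-1/q$, for a single fixed row weight, and for untuned square matrices.

## Appendix A. Proof of Lemma 3

We prove the following variant for every fixed $c\ge3$.

**Claim.** In time polynomial in $q^k$, we can count the tuples $(U_1,\dots,U_c)$ of subsets of $\mathbb F^k\setminus\{0\}$ with prescribed sizes $s_i$ and prescribed values of

$$
r_T=\#\Big\{(\lambda_i,y_i)_{i\in T}:\ \lambda_i\in\mathbb F^*,\ y_i\in U_i,\ \sum_{i\in T}\lambda_iy_i=0\Big\}
$$

for all nonempty $T\subseteq\{1,\dots,c\}$.

The claim implies the lemma. If $|U_1|=|U_2|$, then $r_{\{1,2\}}\le(q-1)^2|U_1|$, with equality exactly when $U_1=U_2$ and this set is closed under $\mathbb F^*$. We can therefore represent each $S_i$ by six identical sets that are closed under $\mathbb F^*$. Each required value of $N$ then equals $r_T/(q-1)^{|T|}$ for a suitable $T$.

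To prove the claim, we may assume that $s_i\le q^k$ and that each prescribed $r_{\{i\}}$ is zero. We may also assume that $k$ is large, since bounded $k$ is handled by enumeration. In this appendix and the next, $O(\cdot)$ has its usual numerical meaning, with constants depending only on $q$ and $c$.

*Step 1: a marker.* Put

$$Z=q^{c+k},\qquad R=Z^{3c+5},\qquad J=(c+1)2^{c+1},\qquad s=\sum_is_i\le Z.$$

For $z=(\tau,u)\in\mathbb F^c\times\mathbb F^k$, define

$$\rho_0(z)=\mathbf 1[u\ne0]+\sum_{i=1}^c3^i\,\mathbf 1[\tau_i\ne0].$$

Call the $2^{c+1}$ values of $\rho_0$ *levels*. For an integer function $g$ on the points of $\mathbb F^{c+k}$, write $|g|=\sum_Pg(P)$ and

$$
w_g(z)=\sum_{P\not\perp z}g(P),\qquad \hat g(z)=\sum_{a\ne0}g(\langle a\rangle)\,\psi(z\cdot a)=(q-1)|g|-q\,w_g(z).\tag{7}
$$

Let $f_0$ equal $R/q^{k-1}$ on each point of $0\times\mathbb F^k$, equal $3^iR$ on $\langle(e_i,0)\rangle$, and vanish elsewhere. Then $w_{f_0}=R\rho_0$.

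Set $m=|f_0|+s$, which is polynomial in $q^k$. Consider the $(c+k)\times m$ matrices $H$ with no zero column, that is, with $A_1(\ker H)=0$, where every $\beta_i$ is 1. Let $f(P)$ be the number of columns spanning $P$, and put $w(z)=w_f(z)=\mathrm{wt}(zH)$.

The average of $\hat f(z)^j$ over $z$ counts the sequences of $j$ weight-one vectors of $\mathbb F^m$ whose sum lies in $\ker H$. This is a linear combination of $1,A_1,\dots,A_j$, with efficiently computable coefficients that depend only on $q$, $m$ and $j$. By (7), the numbers $A_1,\dots,A_J$ therefore determine the power sums $\sum_zw(z)^j$ for $j\le J$.

Lemma 2 now lets us count the matrices that pass any polynomial-time test on these power sums. We apply five tests in turn.

*Step 2: separating the levels.* **Test 1** is

$$
\sum_z\ \prod_{\text{levels }\ell}\big(w(z)/R-\ell\big)^2\le Z^4/R^2.
$$

Let $\rho(z)$ be the level nearest to $w(z)/R$, and put $\Delta(z)=w(z)-R\rho(z)$. Every other level is at distance at least $1/2$ from $w(z)/R$. Test 1 therefore gives $|\Delta(z)|=O(Z^2)$, so $|\Delta(z)|\le Z^3$ for all $z$.

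For a level $\ell$ and $0\le j\le c$, take a polynomial $\eta(y)$ of degree less than $J$ such that

$$\eta\equiv(y-\ell)^j\pmod{(y-\ell)^{c+1}},\qquad \eta\equiv0\pmod{(y-\ell')^{c+1}}$$

for every other level $\ell'$. It exists by the Chinese remainder theorem, and

$$
R^j\sum_z\eta\big(w(z)/R\big)=\sum_{z:\,\rho(z)=\ell}\Delta(z)^j+O(Z^{3c+4}/R).\tag{8}
$$

The sum on the right is an integer and the error is $O(1/Z)$. Rounding recovers that sum exactly, so later tests may use it.

*Step 3: recognizing the marker.* **Test 2** requires $\rho$ to take each level as often as $\rho_0$ does. It uses (8) with $j=0$.

Hamming weight is subadditive and invariant under nonzero scalars. The integer function $\rho$ inherits both properties, because $Z^3/R<1/3$. Since 2 is not a level, $V_0=\{z:\rho(z)\le1\}$ is a subspace. By Test 2, it has dimension $k$.

Choose $v_i$ with $\rho(v_i)=3^i$. Every vector of $V_0+\langle v_1,\dots,v_{i-1}\rangle$ has level less than $3^i$, so the $v_i$ are independent modulo $V_0$. In coordinates given by the $v_i$ and a basis of $V_0$, subadditivity yields $\rho\le\rho_0$. The two functions have the same sum by Test 2, so they are equal.

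Thus $\rho$ lies in the $GL_{c+k}$-orbit of $\rho_0$. A linear map fixes $\rho_0$ exactly when it preserves $0\times\mathbb F^k$ and each $\langle(e_i,0)\rangle$. The orbit therefore has size

$$\Omega=\frac{|GL_{c+k}(\mathbb F)|}{(q-1)^c\,|GL_k(\mathbb F)|}.$$

Invertible row operations preserve $\ker H$, and hence every test. So we may assume $\rho=\rho_0$ and multiply the final count by $\Omega$.

*Step 4: reading the remaining columns.* Let $g=f-f_0$, which for now may take negative values. Then $|g|=s$ and $w_g=\Delta$. By (7) and (8), we know the sum of $\hat g^{\,j}$, for $j\le c$, over any union of level sets of $\rho_0$.

**Test 3** is $Z^{-1}\sum_z\hat g(z)^2=(q-1)s$. By Parseval's identity, it says that $\sum_Pg(P)^2=\sum_Pg(P)$. Since $g$ is integer-valued, it is the indicator of a set of $s$ points.

**Test 4** requires $\sum_\tau\hat g(\tau,0)=0$ and $w_g(e_i,0)=s_i$ for every $i$. The latter values come from (8) with $\ell=3^i$ and $j=1$. The first condition says that each of the $s$ points is nonzero in at least one of the first $c$ coordinates. The second says that exactly $s_i$ of them are nonzero in coordinate $i$. Since $\sum_is_i=s$, each point is nonzero in exactly one of these coordinates. The points are therefore

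$$\langle(e_i,y)\rangle,\qquad 1\le i\le c,\quad y\in U_i,$$

for unique sets $U_i\subseteq\mathbb F^k$ of sizes $s_i$.

For $I\subseteq\{1,\dots,c\}$, the subspace $\mathbb F^I\times\mathbb F^k$ is a union of level sets. The average of $\hat g^{\,j}$ over it counts the sequences $(i_l,\lambda_l,y_l)_{l\le j}$, with $\lambda_l\in\mathbb F^*$ and $y_l\in U_{i_l}$, such that

$$\sum_l\lambda_ly_l=0\qquad\text{and}\qquad\sum_{l:\,i_l=i}\lambda_l=0\quad\text{for all }i\in I.$$

Take $j=|T|$ and apply inclusion and exclusion over $I\subseteq T$. What remains are the sequences in which the second sum is nonzero for every $i\in T$. These are the sequences in which each index of $T$ occurs exactly once. Hence

$$
|T|!\;r_T=\sum_{I\subseteq T}(-1)^{|I|}q^{-|I|-k}\sum_{z\in\mathbb F^I\times\mathbb F^k}\hat g(z)^{|T|}.
$$

**Test 5** requires every $r_T$ to have its prescribed value. In particular $r_{\{i\}}=0$, so $0\notin U_i$.

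*Step 5: counting.* Conversely, take any tuple counted by the claim. Let $g$ be the indicator of its points $\langle(e_i,y)\rangle$, and let $H$ have multiplicities $f_0+g$. Then $|w-R\rho_0|\le s\le Z$. The left side of Test 1 is $O(Z^3/R^2)$, and $\rho=\rho_0$, so all five tests are passed.

The supports of $f_0$ and $g$ are disjoint. Each tuple therefore accounts for exactly

$$\Omega\,(q-1)^m\,m!\Big/\prod_Pf_0(P)!$$

of the matrices that pass. Dividing by this number proves the claim. ∎

## Appendix B. Proof of Corollary 4

It suffices to count the matrices that pass Tests 1–5, since the proof of Theorem 1 makes no other use of its oracle.

Use $m$ source packets, with $m$ as in Appendix A, and send $m_j$ coded packets of weight $j$ for each $j\le J$. By Möbius inversion, the full decoding probability is a known nonzero multiple of

$$\sum_D\mu(D,\mathbb F^m)\prod_{j=1}^JA_j(D)^{m_j}.$$

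Let each $m_j$ range from 0 to $(qm)^J$. Interpolation then gives the sum of $\mu(D,\mathbb F^m)$ over the subspaces with any prescribed $A_1,\dots,A_J$. This coefficient is nonzero and depends only on the codimension of $D$. It remains to force the codimension to be $c+k$.

As in Step 1, the $A_j(D)$ determine the average over $D^\perp$ of every polynomial of degree at most $J$ in the weight $w$, whatever the dimension of $D$. Put

$$\Pi(w)=\prod_{\text{levels }\ell\ne0}\Big(1-\frac w{R\ell}\Big)^4.$$

Since $c\ge3$, the degree of $w^2\Pi$ is at most $J$. Add the test

$$
\big|\operatorname{avg}\Pi-1/Z\big|+\operatorname{avg}(w^2\Pi)<\frac1{2Z}.
$$

Every matrix that passes Tests 1–5 passes this one. Indeed, $z=0$ contributes $1/Z$ to $\operatorname{avg}\Pi$, and every other $z$ has $\Pi=O(Z^4/R^4)$ and $w=O(R)$.

Conversely, $0\le\Pi\le w^2\Pi$ for $w\ge1$. The test therefore implies $|q^{-\operatorname{codim}D}-1/Z|<1/(2Z)$, so $\operatorname{codim}D=c+k$. Each such $D$ is the kernel of $|GL_{c+k}(\mathbb F)|$ matrices, which gives the required count. ∎
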